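# Optimal Convergence Exponents for Noise-Free Adaptive Incentive Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a planner can bring strategic agents to a desired response in the noise-free model of Ratliff and Fiez. Actions are unconstrained, observations are exact, and myopic updates depend only on the last response. We measure the minimax error from round $T$ onward, allow the planner to randomize and to know $T$, and assume no persistence of excitation.

Consider myopic agents with bounded types and a known Lipschitz basis of arbitrary size. The optimal error is $T^{-(1/2+o(1))T}$ for any fixed number of agents, and $T^{-(1/4+o(1))T}$ for $2T$ or more agents. The faster rate is attained by steering the agents away from the target before bringing them back. A planner who knows only a contraction constant and a bound on the initial update attains $T^{-(1/4+o(1))T}$, and this is optimal for any fixed number $n\ge2$ of agents. Under Nash play, with bounded types, known Lipschitz regressors and a sufficiently large fixed bound on the curvature of incentives, the optimal exponent is $1/2$.

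## 1 Introduction

A platform or regulator that offers incentives rarely knows the preferences of those who receive them. It has to learn these from the same responses that it is trying to change. Ratliff and Fiez [1] model this problem of adverse selection by expanding each agent's cost, or myopic update rule, in known basis functions. Their planner alternates between estimating the coefficients and issuing the incentive that would work if the estimate were right.

In the noise-free case, their proof shows that the prediction errors are square summable, and that the estimates converge exponentially under persistence of excitation. Their simulations suggest that a planner who is agnostic to the update rule can also succeed. We ask how far these guarantees can be improved by any planner.

With a fixed basis of $m$ functions, interpolation eventually identifies everything that matters. The question is therefore what can be guaranteed independently of $m$, as the summability bound in [1] is. The table gives the best error that can be maintained from round $T$ onward with $n$ agents, under the assumptions of Section 2.

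| Setting | Lower bound | Upper bound |
|---|---|---|
| Myopic, known basis, $n$ fixed | $\big(\frac{c}{T\log T}\big)^{T/2}$ | $\big(\frac{C\log^2T}{T}\big)^{T/2}$ |
| Myopic, unknown $L$-contraction, $n\ge2$ fixed | $\big(\frac{c}{T\log T}\big)^{T/4}$ | $\big(\frac{C\log^2T}{T}\big)^{T/4}$ |
| Myopic, known basis, $n\ge2T$ | $(c/T)^{T/4}$ | $(C/T)^{T/4}$ |
| Myopic, unknown $L$-contraction, $n\ge 2T$ | $c^T$ | $CL^{T/2}$ |
| Nash, known basis, bounded incentive curvature | $\big(\frac{c}{T\log^2T}\big)^{T/2}$ | $(C/T)^{T/2}$ |

The first two rows are the main results. The myopic rows separate two sources of speed, each worth $1/4$ in the exponent. First, the corrections to an estimate of a bounded type are square summable over rounds. Second, the departures of a Lipschitz map from linearity are square summable over scales, at a typical point. The target need not be a typical point, so the planner exploits the second source by leading the agents to a random location. A deterministic planner who interpolates and always aims at the target can be held to exponent $1/4$, even by one agent.

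Later work on adaptive incentives has weakened the excitation requirement under noise, obtaining $O(t^{1/2}\log t)$ regret [2], and has developed incentive laws that bypass the estimation of preferences [3]. Myopic play is also an instance of the system studied in the theory of feedback capability. Xie and Guo [4] found the largest Lipschitz uncertainty that can be stabilized in dimension one, and Liu [5] treats higher dimensions. Their criterion is boundedness. To our knowledge, the exponents above are new in both literatures.

We borrow three ideas. Turning square-summable corrections into a superlinear rate is standard for Broyden's method, for which explicit rates $(C/k)^{k/2}$ are known [6]. Theorem 1 adapts that argument. Our agnostic planner uses the multivariate secant rule [7], and its analysis rests on a Fourier form of Dorronsoro's quantitative differentiation estimate [8]. Finally, random high-dimensional linear systems give lower bounds in black-box control [9], and we use them in Theorem 4.

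Section 2 states the problem. Sections 3 and 4 describe the learning and design steps. Upper bounds are proved in Section 5 and lower bounds in Section 6. Section 7 gives an example, and Section 8 concludes.

## 2 Problem Formulation

There are $n$ agents with joint response $x\in\mathbb R^n$. We place the desired response at $x^d=0$. Vector norms are Euclidean. The types $\theta_i^*\in\mathbb R^m$ form the rows of a matrix $\theta^*$ with $\|\theta^*\|_F\le B$, where $B>0$.

**Nash–play.** Agent $i$ has nominal cost $\langle\Phi(x),\theta_i^*\rangle$, where $\Phi:\mathbb R^n\to\mathbb R^m$ is smooth and known. Each regressor $D_i\Phi$ is 1-Lipschitz, with $\|D_i\Phi(0)\|\le1$. The game form $\omega_i(x)=\langle D_i\Phi(x),\theta_i^*\rangle$ is thus $B$-Lipschitz.

In round $k\ge0$, the planner adds any $C^2$ incentives $\gamma_i^k$ for which $G^k=(D_i\gamma_i^k)_i$ is $K$-Lipschitz. Here $K>B$ is fixed. The response $x^{k+1}$ is a local Nash equilibrium, selected by any rule that depends only on the history and on the set of such equilibria. If that set is empty, the planner fails.

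**Myopic–play.** Starting from the first coordinate vector $x^0=e_1$, the agents update by
$$x^{k+1}=g(x^k)+u^k,$$
where the incentive value $u^k=\gamma^k(x^k)\in\mathbb R^n$ is chosen freely. In round $k$, the planner knows $x^0,\dots,x^k$, and hence $g(x^0),\dots,g(x^{k-1})$. We consider two kinds of prior knowledge.

- *Known basis:* $g=\theta^*\Phi$, where $\Phi:\mathbb R^n\to\mathbb R^m$ is known, smooth and 1-Lipschitz, and $\|\Phi(x^0)\|\le1$.
- *Agnostic:* $g$ is any $L$-Lipschitz map with $\|g(x^0)\|\le L$, for a known $L\in(0,1)$.

A planner is any measurable causal rule. It may be randomized and may depend on $T$.

**Definition 1.** The *settling error* $\mathcal E(T)$ is the infimum of those $\varepsilon$ for which some planner guarantees
$$\mathbb P\Big(\sup_{k\ge T}\|x^k\|\le\varepsilon\Big)\ge\tfrac12$$
for every admissible $\theta^*$ or $g$. When the basis is known, we then take the supremum over $m$ and $\Phi$.

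We write $\mathcal E^{\rm Nash}$, $\mathcal E^{\rm basis}$ and $\mathcal E^{\rm agn}$ for the three settings. Positive constants $c,C$ may depend on $B,K,L$, and on $n$ only where stated. They never depend on $m$, $\Phi$ or $T$. All bounds are asserted for $T$ larger than such a constant.

## 3 Utility Learning Formulation

### 3.1 Utility Learning with a Known Basis

Under Nash–play, the first-order conditions reveal $\omega(x^k)$. We let $\theta_i^k$ be the orthogonal projection of $\theta_i^*$ onto the span of $D_i\Phi(x^1),\dots,D_i\Phi(x^k)$. This is the least-norm type consistent with the data.

Under myopic–play, let $H_k$ be the span of $\Phi(x^0),\dots,\Phi(x^{k-1})$, and let $Q_k$ be the orthogonal projection onto $H_k^\perp$. Put
$$\theta^k=\theta^*(I-Q_k),\qquad d_k=\|Q_k\Phi(x^k)\|.$$
In both cases $\theta^0=0$, the planner can compute $\theta^k$ in round $k$, and we set $a_k=\|\theta^{k+1}-\theta^k\|_F$.

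**Lemma 1.** *Whatever incentives are issued, $\sum_ka_k^2\le B^2$ and $\prod_k\max(1,2a_k)\le e^{2B^2}$. Under myopic–play,*
$$\|g(x^k)-\theta^k\Phi(x^k)\|=a_kd_k,\qquad d_k\le\min_{t<k}\|x^k-x^t\|.$$

*Proof.* The increments $\theta^{k+1}-\theta^k$ are orthogonal components of $\theta^*$, which gives the first bound. The second follows from $\max(1,t)\le e^{t^2/2}$.

If $d_k>0$, let $\nu_k=Q_k\Phi(x^k)/d_k$. The prediction error is $d_k\theta^*\nu_k$, and $\theta^{k+1}-\theta^k=\theta^*\nu_k\nu_k^{\mathsf T}$. If $d_k=0$, the error vanishes. The bound on $d_k$ holds because $\Phi(x^t)\in H_k$ for $t<k$. ∎

### 3.2 Utility Learning Around a Random Point

Fix $\eta\in(0,1/2]$, and put $\sigma_j=\eta^j$ and $\delta=1/(4n)$. Let $e_{[j]}$ be the coordinate vector whose index is congruent to $j$ modulo $n$. Consider points $z+\sigma_jw_j$, $1\le j\le J$, with
$$\|w_j-e_{[j]}\|\le2\delta. \tag{1}$$
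Any $n$ consecutive $w_j$ form a matrix within $1/2$ of a permutation matrix in operator norm. For $j>n$, we can therefore write $w_j=\sum_{l=1}^n\alpha_lw_{j-l}$ with $\|\alpha\|\le3$.

For a map $F$, define the secant prediction of $F(z+\sigma_jw_j)$ and its relative error by
$$\hat F_j=F(z)+\sigma_j\sum_{l=1}^n\alpha_l\frac{F(z+\sigma_{j-l}w_{j-l})-F(z)}{\sigma_{j-l}},\qquad b_j(F)=\frac{\|F(z+\sigma_jw_j)-\hat F_j\|}{\sigma_j}.$$

**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R^m$ be 1-Lipschitz, and let $z$ be uniform on a ball of radius one. Suppose that each $w_j$ satisfies (1) and has, given $z$, a density bounded by $D$. Then*
$$\mathbb E\sum_{j=n+1}^Jb_j(F)^2\le C(n,D).$$

The bound is independent of $m$, $J$ and $\eta$, and the $w_j$ need not be independent. The proof is in Appendix A.

## 4 Incentive Design Formulation

### 4.1 Incentive Design: Nash–Play

Let $\omega^k$ be the game form with types $\theta^k$. For any desired incentive values $v_i^d$, the *certainty-equivalent planner* issues
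$$\gamma_i^k(x)=v_i^d-\omega_i^k(0)x_i+\tfrac K2x_i^2.$$
Since $K>B$, the incentivized game is strongly monotone. Its only equilibrium is the solution of
$$Kx^{k+1}+\omega(x^{k+1})=\omega^k(0). \tag{2}$$

### 4.2 Incentive Design: Myopic–Play

To *aim at $y$ with prediction $p$* is to choose $u^k=y-p$. The response then misses $y$ by $g(x^k)-p$. The *certainty-equivalent planner* always aims at $0$ with prediction $\theta^k\Phi(x^k)$.

To *approach* an earlier response $z$ is to aim at it repeatedly. The prediction is $\theta^k\Phi(x^k)$ if the basis is known, and $g(z)$ otherwise. By Lemma 1 and the Lipschitz bound, $t$ rounds of approach multiply the distance to $z$ by at most
$$e^{2B^2}2^{-t}\quad\text{(known basis)},\qquad L^t\quad\text{(agnostic)}. \tag{3}$$

Let $\Lambda$ denote $B$ or $L$, according to the setting. Each use of $\zeta$ below is a fresh uniform sample from the ball of radius $\delta$ about the origin.

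**Algorithm 1 (Excursion with parameters $\eta,J$).**

1. Aim at a uniform random point of the unit ball with prediction $g(x^0)$, or with prediction $0$ if $k=0$. Call the response $z$. Then aim at $z$ with prediction $g(x^0)$.
2. For $j=1,\dots,J$, obtain an accepted response $z+\sigma_jw_j$ as follows.
   - *Fast attempt.* If $j>n+1$, aim at $z+\sigma_j(e_{[j]}+\zeta)$. Use prediction $\theta^k\Phi(x^k)$ if the basis is known, and $\hat g_{j-1}$ otherwise. Accept the response if it misses by at most $\delta\sigma_j$.
   - *Slow attempt.* If no response has been accepted for this $j$, approach $z$ until the distance is at most $\delta\sigma_j/\Lambda$. Then aim at $z+\sigma_j(e_{[j]}+\zeta)$ with prediction $g(z)$, and accept.
3. Aim at $0$ with prediction $g(z)$.

A slow attempt also misses by at most $\delta\sigma_j$, so (1) always holds.

One excursion ends very near the target. It does not keep the agents there, because the planner must issue its next incentive before it learns $g$ at the arrival point. The *excursion planner* therefore runs Algorithm 1 twice. It then approaches the end point of the first excursion forever.

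## 5 Convergence in the Noise Free Case

**Theorem 1.** *For every $n$, the certainty-equivalent planners satisfy:*

*(a) $\sup_{k\ge T}\|x^k\|\le(C/T)^{T/2}$ under Nash–play;*

*(b) $\sup_{k\ge T}\|x^k\|\le(C/T)^{T/4}$ under myopic–play with a known basis.*

*Proof.* (a) By (2), $\|x^1\|\le B/(K-B)$. For $k\ge1$, the map $\omega-\omega^k$ is $B$-Lipschitz and vanishes at $x^k$. Hence
$$(K-B)\|x^{k+1}\|\le\|\omega(0)-\omega^k(0)\|\le B\|x^k\|.$$
The map $\omega^{k+1}-\omega^k$ is $a_k$-Lipschitz, vanishes at $x^k$, and agrees with $\omega-\omega^k$ at $x^{k+1}$. Since $\omega^k$ is $B$-Lipschitz, (2) also gives
$$(K-B)\|x^{k+1}\|\le a_k\|x^{k+1}-x^k\|\le\frac{Ka_k}{K-B}\|x^k\|.$$
By the arithmetic–geometric mean inequality, $a_1\cdots a_k\le(B^2/k)^{k/2}$. This proves (a).

(b) Let $\mu_k=\max(\|x^k\|,\|x^{k-1}\|)$, so that $\mu_1\le\max(1,B)$. Lemma 1 gives $\|x^{k+1}\|\le2a_k\mu_k$. Consequently,
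$$\mu_{k+1}\le\max(1,2a_k)\mu_k,\qquad \mu_{k+2}\le2(a_k^2+a_{k+1}^2)^{1/2}\max(1,2a_k)\mu_k.$$
Use the second inequality for $k=1,3,\dots,2q-1$, and the first thereafter. We obtain
$$\sup_{k\ge2q}\|x^k\|\le\max(1,B)\,e^{2B^2}(4B^2/q)^{q/2}.$$
Take $q=\lfloor T/2\rfloor$. ∎

For a fixed number of myopic agents, excursions double this exponent. They also give a superexponential rate when no basis is available.

**Theorem 2.** *Under myopic–play, the following hold, with constants depending on $n$ in (a) and (b):*

*(a) $\mathcal E^{\rm basis}(T)\le(C\log^2T/T)^{T/2}$;*

*(b) $\mathcal E^{\rm agn}(T)\le(C\log^2T/T)^{T/4}$;*

*(c) $\mathcal E^{\rm agn}(T)\le CL^{T/2}$, uniformly in $n$.*

*Proof.* Use the excursion planner with $\eta=\log^2T/T$ for (a), and $\eta=\log T/\sqrt T$ for (b). We choose $J$, close to $T/2$, below.

*Accuracy.* Step 3 starts within $2\sigma_J$ of $z$. Each excursion therefore ends within $\varepsilon=2\Lambda\eta^J\le1$ of the target. By (3), all responses after the second excursion lie within $C\varepsilon$ of the target. Only the duration is in doubt.

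*The cost of a slow attempt.* Each excursion begins in the unit ball. Thus $\|z\|\le1+2\Lambda$, and Step 1 ends within a constant distance of $z$.

The fast attempt for $j$ starts at $z+\sigma_{j-1}w_{j-1}$. It misses by at most $C\sigma_{j-1}$, by Lemma 1 or by $\|\alpha\|\le3$. Every slow attempt for $j$ therefore starts within $C\sigma_{j-1}$ of $z$, where $\sigma_0=1$. By (3), it lasts at most $C\log(1/\eta)\le C\log T$ rounds. If $R$ fast attempts are rejected, the excursion lasts at most
$$J+C(1+R)\log T \tag{4}$$
rounds.

*The number of rejections.* Condition on the history before the excursion. Then $z$ is uniform on a ball of radius one. In each attempt the prediction error, and hence acceptance, is determined before $\zeta$ is drawn. Given $z$, each $w_j$ is therefore a mixture of translates of $\zeta$. Its density is at most the reciprocal of the volume of a $\delta$-ball. Lemma 2 now applies, to $\Phi$ in (a) and to $g$ in (b).

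In (b), the fast attempt for $j+1$ is rejected only if $b_j(g)>\delta\eta$. Hence
$$\mathbb ER\le(\delta\eta)^{-2}\,\mathbb E\sum_jb_j(g)^2\le CT/\log^2T.$$
In (a), suppose this attempt occurs in round $k(j)$. Since $\hat\Phi_j\in H_{k(j)}$, we have $d_{k(j)}\le\sigma_jb_j(\Phi)$. Rejection requires $a_{k(j)}b_j(\Phi)>\delta\eta$. By Cauchy–Schwarz and Lemmas 1 and 2,
$$\mathbb ER\le\frac{B}{\delta\eta}\Big(\mathbb E\sum_jb_j(\Phi)^2\Big)^{1/2}\le CT/\log^2T.$$

*The choice of $J$.* By (4) and Markov's inequality, with probability at least $1/2$ the two excursions last at most $2J+C_0T/\log T$ rounds. The constant $C_0$ does not depend on $J$. Take $J=\lfloor(T-C_0T/\log T)/2\rfloor$. Since $1/\eta\le T$, we get $\eta^J\le e^{CT}\eta^{T/2}$. This proves (a) and (b).

For (c), replace Step 2 by $\lfloor T/2\rfloor-3$ rounds of approach to $z$. Both excursions end by round $T$, each within $CL^{T/2}$ of the target. By (3), later responses stay within three times that distance. ∎

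## 6 Limits on the Rate of Convergence

Each lower bound uses a random instance that is admissible with probability at least $3/4$. We show that every deterministic planner satisfies $\sup_{k\ge T}\|x^k\|<\varepsilon$ with probability at most $1/4$. Averaging extends this to randomized planners. A planner meeting Definition 1 with error below $\varepsilon$ would succeed with probability at least $3/8$. It follows that $\mathcal E(T)\ge\varepsilon$.

Under myopic–play, a lower bound extends to more agents: give the additional agents $g_i=0$ and no influence on the others.

Throughout, $\psi:\mathbb R\to[0,1]$ is a fixed smooth even function with $|\psi'|\le3$. It equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

### 6.1 Nash–Play

**Theorem 3.** *For every $n$ and every fixed $K>B$, we have $\mathcal E^{\rm Nash}(T)\ge\big(c/(T\log^2T)\big)^{T/2}$.*

*Proof.* Put $a=B/\sqrt{2T}$, $\eta=a/\log T$ and $r_j=\eta^j$. Use the basis
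$$\phi_j(x)=c_0r_jx_1\psi(\|x\|/r_j),\qquad 1\le j\le2T.$$
The Hessians are bounded by an absolute multiple of $c_0$, and are supported on the disjoint shells $r_j/2\le\|x\|\le r_j$. A small absolute $c_0\le1$ therefore makes the basis admissible. Give agent 1 independent coefficients $\vartheta_j$, uniform on $[-a,a]$, and give the other agents type zero.

Let $s_j=c_0\sum_{l\le j}\vartheta_lr_l$, so that $|\omega_1(0)-s_j|\le2Br_{j+1}$. Once $G^k$ is issued, reveal new coefficients in order until the last one revealed, $\vartheta_j$, passes the test
$$|s_j+G_1^k(0)|>(K+3B)r_{j+1}.$$
Then $\omega_1+G_1^k$ has no zero in the closed ball of radius $r_{j+1}$, whatever the later coefficients are. Outside that ball they do not affect the costs. Thus $\|x^{k+1}\|>r_{j+1}$, and both the response and the next incentive are determined by the revealed coefficients.

Each newly revealed coefficient fails its test with conditional probability at most $(K+3B)\eta/(c_0a)\le C/\log T$. With probability at least $3/4$, there are at most $CT/\log T<T$ failures. The coefficients then suffice for $T$ rounds, and
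$$\|x^T\|>\eta^{T+1+CT/\log T}\ge(c\eta)^T.\qquad∎$$

### 6.2 Myopic–Play with Many Agents

**Lemma 3.** *Let $g=\theta^*\Phi$, where $\theta^*$ has independent $\mathcal N(0,s^2)$ entries, and let the planner be deterministic. Given $x^0,\dots,x^k$, the response $x^{k+1}$ is Gaussian with covariance $s^2d_k^2I$.*

*Proof.* By induction, given this history the rows of $\theta^*Q_k$ are independent with law $\mathcal N(0,s^2Q_k)$. Indeed, if $d_k>0$, then $x^{k+1}$ is a known vector plus $d_k\theta^*\nu_k$. The vector $\theta^*\nu_k$ has conditional law $\mathcal N(0,s^2I)$ and is conditionally independent of $\theta^*Q_{k+1}$. If $d_k=0$, nothing is revealed. ∎

**Theorem 4.** *If $n\ge2T$, then $\mathcal E^{\rm basis}(T)\ge(c/T)^{T/4}$ and $\mathcal E^{\rm agn}(T)\ge c^T$. Both bounds hold already for affine update rules.*

*Proof.* Take $n=2T$ and $\Phi(x)=(1,x)/\sqrt2$, with $\theta^*$ as in Lemma 3. Let $D_k=\|Q_k\Phi(0)\|$ and
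$$d_k'=\operatorname{dist}\big(\Phi(x^k),H_k+\mathbb R\Phi(0)\big)=\tfrac1{\sqrt2}\operatorname{dist}\big(x^k,\operatorname{span}(x^0,\dots,x^{k-1})\big).$$
Computing the area spanned by $Q_k\Phi(x^k)$ and $Q_k\Phi(0)$ in two ways gives
$$d_kD_{k+1}=d_k'D_k. \tag{5}$$
In particular, $d_0D_1=1/2$.

A Gaussian vector with covariance $\sigma^2I$, in dimension at least $T$, has norm below $\sigma\sqrt T/4$ with probability at most $2^{-T}$. This holds for any mean, since the centered case is the worst and $\mathbb P(\chi_T^2\le T/16)\le(e/16)^{T/2}$.

Put $\tau=s\sqrt T/(4\sqrt2)$. By Lemma 3, with probability at least $1-(T+1)2^{-T}$,
$$d_k'\ge\tau d_{k-1}\quad(1\le k\le T),\qquad\|x^{T+1}\|\ge\tau d_T.$$
Since $D_{T+1}\le\|x^T\|$, iterating (5) yields
$$\|x^T\|\,\|x^{T+1}\|\ge\tau^{T+1}/2.$$

For a known basis, choose $s^2=B^2/(4n(n+1))$. Then $\|\theta^*\|_F\le B$ with probability at least $3/4$, and $\tau\ge c/\sqrt T$.

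For the agnostic planner, choose $s=L/(12\sqrt n)$. The Gaussian matrix bound $\mathbb E\|\theta^*\|_{\rm op}\le s(\sqrt n+\sqrt{n+1})$ [10] gives $\|\theta^*\|_{\rm op}\le L$ with probability at least $3/4$. Now $\tau\ge c$. ∎

### 6.3 Myopic–Play with a Fixed Number of Agents

Identity (5) shows that the planner must divide its progress between steering precisely and learning the update at the target. In fixed dimension we prove a similar statement, with unexplored scales in place of unexplored directions.

Let $M\ge16$ be a sufficiently large absolute constant divisible by four. Put
$$r_j=M^{-j},\qquad J=\lceil T\log T\rceil.$$
The *cells of level $j$* are the intervals $[lr_j,(l+1)r_j)$, $l\in\mathbb Z$. Each has $M$ *children* of level $j+1$.

**Lemma 4.** *Let $T^{-2}\le\eta<1$, and let the responses be adapted to a filtration $(\mathcal F_k)$. Suppose there are adapted numbers $h_k\ge0$, with $h_0\ge\eta r_1$, and adapted decreasing sets $\mathcal J_k\subseteq\{1,\dots,J\}$, with $|\mathcal J_k|\ge J-2(k+1)$, that satisfy the following.*

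*(i) If $h_k>0$, then some coordinate of $x^{k+1}$, chosen $\mathcal F_k$-measurably, has a unimodal conditional density bounded by $1/h_k$.*

*(ii) In that case, for each $j\in\mathcal J_k$, every cell of level $j$ has an $\mathcal F_k$-measurably chosen child such that $h_{k+1}\ge\eta r_j$ whenever this coordinate falls in the child.*

*(iii) If $1\le j\le J$, $\min_{t\le k}\|x^t\|\ge r_j$ and $\|x^{k+1}\|<r_{j+1}$, then $h_{k+1}\ge\eta r_j$.*

*Then $\max(\|x^T\|,\|x^{T+1}\|)\ge(c\eta)^{T/2}$ with probability at least $3/4$.*

Here $h_k$ measures the planner's uncertainty about the next response. Condition (ii) limits how fast it falls. Condition (iii) makes it rise again when the agents come much nearer to the target than before. The proof is in Appendix B.

**Theorem 5.** *Under myopic–play:*

*(a) for every $n\ge1$, $\mathcal E^{\rm basis}(T)\ge\big(c/(T\log T)\big)^{T/2}$;*

*(b) for every $n\ge2$, $\mathcal E^{\rm agn}(T)\ge\big(c/(T\log T)\big)^{T/4}$.*

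*Proof.* (a) Take $n=1$ and $\beta=1/(7\sqrt J)$. For $1\le j\le J$, let
$$\phi_j(x)=\beta r_j\cos(2\pi x/r_j),\qquad\phi_{J+j}(x)=\beta r_{j+1}\psi(x/r_j).$$
Then $\|\Phi'\|^2\le\beta^2(4\pi^2J+1)\le1$ and $\beta r_1\le\|\Phi(1)\|\le1$. Draw $\theta^*$ as in Lemma 3 with $s^2=B^2/(8J)$. It is admissible with probability at least $3/4$.

Let $\mathcal F_k$ be generated by $x^0,\dots,x^k$, and set
$$h_k=sd_k,\qquad\eta=s\beta/M,\qquad\mathcal J_k=\{j\le J:\|Q_{k+1}e_j\|\ge1/2\}.$$
The sets $\mathcal J_k$ decrease. They omit at most $\frac43(k+1)$ levels, because $I-Q_{k+1}$ has trace at most $k+1$.

Lemma 3 gives (i). In the situation of (iii), $\phi_{J+j}$ vanishes at $x^0,\dots,x^k$, so $e_{J+j}\perp H_{k+1}$. Thus $d_{k+1}\ge\phi_{J+j}(x^{k+1})=\beta r_{j+1}$, which is (iii).

To check (ii), fix $j\in\mathcal J_k$ and let $\nu=Q_{k+1}e_j/\|Q_{k+1}e_j\|$. Its $j$th entry satisfies $\nu_j\ge1/2$, and $\|Q_{k+1}\Phi(x)\|\ge|\langle\nu,\Phi(x)\rangle|$. Parametrize a cell of level $j$ affinely by $t\in[0,1)$. On that cell,
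$$f(t):=\frac{\langle\nu,\Phi(x)\rangle}{\beta r_j}=\nu_j\cos2\pi t+\ell(t)+O(1/M),$$
where $\ell$ is affine and the implied constant is absolute. Indeed, the terms from levels $l<j$ have second derivatives $O(M^{l-j})$ in $t$. The terms from levels $l>j$, together with $\phi_{J+j}$, have total size $O(1/M)$.

Consider the first child, the child starting at $t=1/2$, and the last child. Suppose they contain points $t_1,t_2,t_3$, respectively, at which $|f|<1/4$. Write $t_2=pt_1+(1-p)t_3$ with $p\in(0,1)$. Then
$$\tfrac12>pf(t_1)+(1-p)f(t_3)-f(t_2)=2\nu_j+O(1/M),$$
which is false for large $M$. Hence $\|Q_{k+1}\Phi\|\ge\beta r_j/4$ throughout one of these children, proving (ii). Since $\eta$ is a constant multiple of $1/J$, Lemma 4 gives (a).

(b) Take $n=2$ and identify the range $\mathbb R^2$ with $\mathbb C$. We use a random curve of von Koch type. Its perturbations are perpendicular to its tangent, so they can have relative size $\tau=J^{-1/2}$ while the Lipschitz constant stays bounded.

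*The instance.* Attach to each half $I$ of each cell of levels $1,\dots,J$ an independent variable $t_I$, uniform on $[-1,1]$. Starting from $\kappa_1(y)=y$, define
$$\kappa_{j+1}(y)=\kappa_j(y)+\mathrm i\,\tau t_I\,\kappa_j'(y)\operatorname{dist}(y,\partial I),$$
where $I$ is the half-cell of level $j$ containing $y$. Derivatives are taken from the right.

Inductively, $\kappa_j$ is continuous and is affine on cells of level $j$, and $\kappa_{j+1}'=\kappa_j'(1\pm\mathrm i\tau t_I)$. Therefore $1\le|\kappa_j'|\le(1+\tau^2)^{J/2}<2$. Put $\kappa=\kappa_{J+1}$. The value $\kappa(y)$ involves only the variables of half-cells containing $y$.

Let $I$ have level $j$ and midpoint $p$. Call $[p,p+r_{j+1})$ its *central child*. For $y$ in this child,
$$\kappa(y)=\kappa_{j+1}(p)+\kappa_{j+1}'(p)\,\chi,$$
where $|\chi|\le2r_{j+1}$ and $\chi$ involves only finer levels. Thus $\kappa(y)$ is affine in $t_I$, with a coefficient of modulus at least
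$$\tau(r_j/4-2r_{j+1})\ge\tau r_j/8. \tag{6}$$

Take two independent copies of $\kappa$, and independent uniform variables $\vartheta_0,\dots,\vartheta_J$ on $[-1,1]$. Set
$$g(x)=\frac L7\Big(\vartheta_0+\kappa^{(1)}(x_1)+\kappa^{(2)}(x_2)+\sum_{j=1}^J\vartheta_jr_j\psi(\|x\|/r_j)\Big).$$
The terms of the sum vary on disjoint shells, so the sum is 3-Lipschitz. Hence $g$ is $L$-Lipschitz, and $\|g(x^0)\|\le2L/7$. Put $\eta=L\tau/56$.

*The filtration.* Say that $x$ *touches* $\vartheta_0$, every $\vartheta_j$ with $\|x\|<r_j$, and every $t_I$ of the $i$th curve with $x_i\in I$. These variables determine $g(x)$.

For $k\ge1$, call a variable *available at level $j$* if no earlier response touched it and one of the following holds:

- it is $\vartheta_j$, and $\|x^k\|<r_{j+1}$;
- it is a level-$j$ variable $t_I$ of the $i$th curve, and $x_i^k$ lies in the central child of $I$.

In round $k$, withhold an available variable of least level $j$, breaking ties by a fixed rule, and put $h_k=\eta r_j$. If none exists, withhold nothing and put $h_k=0$. In round $0$, withhold $\vartheta_0$ and put $h_0=\eta$.

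Let $\mathcal F_k$ record $x^0,\dots,x^k$ and all the variables they touch, except the one withheld in round $k$. Each decision to reveal a variable depends only on values already revealed. The withheld variable is therefore uniform given $\mathcal F_k$.

*The hypotheses of Lemma 4.* If $h_k>0$, then $x^{k+1}$ is affine in the withheld variable, with $\mathcal F_k$-measurable coefficients. The slope has modulus at least $h_k$, by (6) or directly from the definition of $g$. One coordinate of $x^{k+1}$ is thus uniform on an interval of length at least $h_k$. This is (i). Condition (iii) holds because $\vartheta_j$ is then available.

Let $\mathcal J_k$ consist of the levels at which, for each $i$, no cell has both halves visited by $x_i^0,\dots,x_i^k$. For a fixed $i$, each violating level increases the number of visited cells at the next level. So at most $2k$ levels are omitted in all. For $j\in\mathcal J_k$, every cell has an unvisited half, and its central child satisfies (ii).

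Since $\eta$ is a constant multiple of $J^{-1/2}$, Lemma 4 gives (b). ∎

Inverting the bounds gives the number of rounds, including its leading constant.

**Corollary 1.** *Fix $n$. As $\varepsilon\to0$, the least $T$ with $\mathcal E(T)\le\varepsilon$ is*
$$(A+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*Here $A=2$ under Nash–play with fixed $K>B$, and under myopic–play with a known basis. For an agnostic planner facing $n\ge2$ myopic agents with a contractive update, $A=4$.*

## 7 An Example

The exponent in Theorem 1(b) is exact for the certainty-equivalent planner, even with one agent. Let $t=c_1T^{-1/4}\le1/2$ and $\phi_0\equiv1$. For $1\le k\le T$, choose a smooth $\phi_k$ with $|\phi_k'|\le1$ that vanishes on $[t^{k-1},\infty)$ and equals $t^{k-1}/4$ on $(-\infty,t^k]$. At each point at most one derivative is nonzero, so this basis is admissible.

Give $\phi_0$ coefficient $t$, and every other $\phi_k$ coefficient $4t^2$. The squared norm of the type is $t^2+16Tt^4$, which is at most $B^2$ for small $c_1$.

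We have $x^1=t$. If $x^l=t^l$ for all $l\le k\le T$, then $H_k$ is spanned by the coordinate vectors of $\phi_0,\dots,\phi_{k-1}$. Consequently,
$$x^{k+1}=4t^2\phi_k(t^k)=t^{k+1}.$$
Thus $x^T=(c_1^4/T)^{T/4}$. On the same instance, with probability at least $1/2$, the excursion planner settles to that accuracy in $(1/2+o(1))T$ rounds.

## 8 Conclusion

Under exact observations, adaptive incentives can converge superexponentially without persistence of excitation, and we have found the optimal exponents. For a fixed number $n\ge2$ of myopic agents with a contractive update, knowing a basis halves the asymptotic worst-case number of rounds.

The hard instances for fixed $n$ use regressors or update rules whose derivatives vary rapidly, so bounds on higher derivatives may permit faster rates. We have not determined the agnostic exponent for one agent, the transition between fixed $n$ and $n=2T$, or whether Theorem 2(a) and (b) require randomization.

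## Appendix A. Proof of Lemma 2

Subtract a constant so that $F$ vanishes at the center of the ball. Multiply $F$ by a 1-Lipschitz cutoff that equals one within distance $2$ of the center and vanishes beyond distance $3$. This does not change the $b_j$. The new map is 4-Lipschitz, and the squared Frobenius norm of its Jacobian is at most $16n$. Its Fourier transform $\widetilde F$ therefore satisfies
$$\int\|\xi\|^2\|\widetilde F(\xi)\|^2\,d\xi\le C(n),$$
independently of $m$.

Let $A_j$ be the Jacobian of the map with Fourier transform $\widetilde F(\xi)\mathbf 1\{\sigma_j\|\xi\|\le1\}$. The differences $A_{j+1}-A_j$ have disjoint frequency supports. By Plancherel's theorem,
$$\sum_j\int\|A_{j+1}(z)-A_j(z)\|_F^2\,dz\le C(n). \tag{7}$$
Next put
$$R_j(z,w)=\frac{F(z+\sigma_jw)-F(z)}{\sigma_j}-A_j(z)w.$$
For $\|w\|\le2$, the map $R_j(\cdot,w)$ is obtained from $F$ by a Fourier multiplier of modulus at most
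$$2\|\xi\|\min\big(\sigma_j\|\xi\|,(\sigma_j\|\xi\|)^{-1}\big).$$
Since $\eta\le1/2$, the squares of these bounds sum to at most $11\|\xi\|^2$. Apply Plancherel's theorem, integrate over $\|w\|\le2$, and use the density bound. This gives
$$\sum_j\mathbb E\|R_j(z,w_j)\|^2\le C(n,D). \tag{8}$$
Finally, since $w_j=\sum_l\alpha_lw_{j-l}$,
$$b_j(F)=\Big\|R_j(z,w_j)-\sum_{l=1}^n\alpha_lR_{j-l}(z,w_{j-l})+\sum_{l=1}^n\alpha_l\big(A_j(z)-A_{j-l}(z)\big)w_{j-l}\Big\|.$$
Square, sum over $j$, and use $\|\alpha\|\le3$ together with (7) and (8). ∎

## Appendix B. Proof of Lemma 4

Let $\lambda=\lceil\log_M(1/\eta)\rceil$ and $\rho_k=\min_{t\le k}\|x^t\|$. Define
$$Y_k=\#\{j\in\mathcal J_k:r_j\le h_k,\ \eta r_j>h_{k+1}\},\qquad Z_k=\#\{1\le j\le J:\|x^{k+1}\|<r_j\le h_k\}.$$

*These counts have bounded means.* Both vanish if $h_k=0$. Otherwise, condition on $\mathcal F_k$. If $Z_k\ge p\ge1$, then $\|x^{k+1}\|<h_kM^{1-p}$. By (i), this has probability at most $2M^{1-p}$.

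Let $j_1<\dots<j_p$ be the first $p$ levels of $\mathcal J_k$ with $r_j\le h_k$. If there are fewer, then $Y_k<p$. If $Y_k\ge p$, the coordinate in (i) avoids the children chosen in (ii) at all of these levels. The points that do so fill a fraction $(1-1/M)^p$ of each cell of level $j_1$.

For a unimodal density bounded by $1/h_k$, the upper Riemann sum over these cells is at most $1+2r_{j_1}/h_k\le3$. Hence $\mathbb P(Y_k\ge p\mid\mathcal F_k)\le3(1-1/M)^p$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{k=0}^T(Y_k+Z_k)\le CT. \tag{9}$$

*A potential function.* The rest of the argument is pathwise. Let
$$N(t)=\#\{j\in\mathcal J_T:r_j>t\},\qquad W_k=N(h_k)+N(\rho_k).$$
Then $W_0\le\lambda$. An interval $(h,h/\eta]$ contains at most $\lambda$ of the $r_j$, so
$$N(h)\le\lambda+N(h/\eta). \tag{10}$$
For $k\le T$ we have $\mathcal J_T\subseteq\mathcal J_k$, and therefore
$$N(h_{k+1})\le N(h_k)+\lambda+Y_k,\qquad N(\|x^{k+1}\|)\le N(h_k)+Z_k. \tag{11}$$

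Let $j$ be the least level in $\{1,\dots,J\}$ with $r_j\le\rho_k$. There are two cases.

- There is no such level, or $\|x^{k+1}\|\ge r_{j+1}$. Then $N(\rho_{k+1})\le N(\rho_k)+1$, and we use the first bound in (11).
- Otherwise $\rho_{k+1}=\|x^{k+1}\|$. Condition (iii) and (10) give $N(h_{k+1})\le\lambda+N(r_j)=\lambda+N(\rho_k)$, and we use the second bound in (11).

In both cases,
$$W_{k+1}\le W_k+\lambda+1+Y_k+Z_k.$$
On the event (9), using $\lambda\le T$, we conclude that
$$N(\|x^T\|)+N(\|x^{T+1}\|)\le W_T+Z_T\le\lambda T+CT.$$

If both norms were below $r_q$ for some $q\le J$, the left side would be at least $2q-4(T+1)$. This is impossible for $q=\lceil\lambda T/2+C_1T\rceil$ with $C_1$ large enough. This choice satisfies $q\le J$ for large $T$, since $\eta\ge T^{-2}$ and $M\ge16$. Finally, $r_q\ge(c\eta)^{T/2}$. ∎
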